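# Integrating Three Consistent Datasets Requires Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper answers a question about data integration: if a few consistent datasets are each described by a sparse Bayesian net, can one reason efficiently with the maximum entropy function that agrees with all of them? We show, with no unproved assumption, that one cannot. Estimating a single three-variable probability to within a constant is EXP-complete for three datasets. This holds when each dataset distribution is a tree or a product, the union of their graphs is a tree, and all three are marginals of one known tree-structured net. Brute force is therefore optimal up to a polynomial. We also show that (i) the lower bound applies to every method of integration that agrees with the dataset distributions; (ii) it persists when all their parameters are bounded away from zero; and (iii) every fixed pattern of overlap between datasets is either acyclic, and admits randomised polynomial-time integration, or cyclic, and makes integration EXP-complete.

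## 1. Introduction

One study records a patient's proteins and a clinical outcome. A second records gene transcripts and the same outcome. A third records proteins and transcripts but no outcome. Suppose that each study is described perfectly by a simple graphical model. How hard is it to predict the outcome from a protein and a transcript together?

Objective Bayesians base such predictions on $P^\dagger$, the function of greatest entropy among those that agree with every dataset distribution. Finding $P^\dagger$ by brute force takes time exponential in the number of variables. Landes and Williamson (2022) propose an algorithm, OBN-cDS, to avoid this cost. It learns a Markov network for each dataset, takes the union of these networks, and uses the union to build a Bayesian net for $P^\dagger$, called an *objective Bayesian net* (OBN). They give direct constructions for two datasets and for centred collections, and they ask for further savings in general. The underlying hope is that simple datasets have a simple integration.

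We determine the patterns of overlap for which this hope is justified. It fails for three datasets, even on inputs for which OBN-cDS would find no optimisation problem to solve. Three tree-structured distributions on $n$ variables can jointly carry out a computation of length $2^{\Omega(n)}$ and report its result in the probability of three variables.

We assume throughout that each dataset distribution is supplied as a fitted net and that agreement with it must be exact, as in the definition of $P^\dagger$. The answer to a query need only be accurate to within a constant. Section 7 explains the role of both assumptions.

Section 2 discusses earlier work. Section 3 proves the lower bound and Section 4 draws its computational consequences. Section 5 treats strictly positive distributions. Section 6 classifies all patterns of overlap. Three longer verifications are placed in appendices.

The paper makes four contributions: (a) an unconditional exponential lower bound for maximum entropy integration; (b) the same bound for any other method of integration and for testing consistency; (c) an exponential lower bound on the table size of an OBN; and (d) a dichotomy between tractable and intractable patterns of overlap.

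## 2. Related Work

Three lines of earlier research lead up to these results.

The first concerns the cost of maximising entropy. Maung and Paris (1990) and Paris (1994, Chapter 10) prove infeasibility results under assumptions such as $\mathrm P\ne\mathrm{NP}$. Pitowsky (1991) shows that consistency of pairwise marginals is NP-complete. These results use many interlocking constraints. They leave open the case of a few datasets with sparse structure, which motivates OBNs (Williamson, 2005; Landes and Williamson, 2022).

The second concerns patterns of overlap. Agreement on shared variables guarantees consistency exactly for acyclic patterns (Vorob'ev, 1962; for databases, Beeri et al., 1983), and $P^\dagger$ then has a product formula (Malvestuto, 1988). Atserias and Kolaitis (2021) prove a dichotomy between P and NP-completeness for the consistency of explicit integer tables. Section 6 follows their plan of reducing to minimal cyclic patterns.

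The third concerns three-way tables. De Loera and Onn (2006) show that every rational polytope can be represented as the set of $r\times c\times3$ tables with given two-way margins. This is the closest precursor of our reduction, and we adapt their cycles of complementary copies and their use of three layers. Their $r\times c$ margin encodes the instance, whereas ours must be uniform. With that margin uniform, the integer problem is three-colour tomography, which is NP-hard (Dürr et al., 2012). Our way of forcing entries of a real table is the additivity argument for sets of uniqueness (Fishburn et al., 1990; see He et al., 2021, for several colours).

Describing an instance by a circuit often raises its complexity exponentially (Papadimitriou and Yannakakis, 1986). EXP-hardness for marginals described by arbitrary circuits would thus be unsurprising. Our task is to obtain it from trees of bounded arity, and for a query of constant probability.

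Some nearby results address different questions. Emerson (2026) proves PSPACE-completeness for the compatibility of two conditional distributions given by circuits. Li (2024) proves that implication of conditional independencies from two network structures is undecidable; there the parameters and arities are unspecified. Taşkesen et al. (2022) prove #P-hardness for optimal transport from a product distribution.

## 3. The General Lower Bound

### 3.1 Notation and Motivation

We follow the notation of Landes and Williamson (2022). There are $n$ variables, forming a set $V$ with $\#V$ states. Dataset $DS_i$ measures $V_i\subseteq V$ and has distribution $P_i^*$. Entropy is denoted by $H$. EXP is the class of problems decidable in deterministic time $2^{\mathrm{poly}}$.

**Definition 1** (Collections). A *forest net* is a Bayesian net with rational parameters in which each variable has at most one parent. A *collection* consists of a forest net for each of $P_1^*,\dots,P_h^*$. A probability function on $V=\bigcup_iV_i$ is *compatible* if it has all these marginals. The collection is *consistent* if a compatible function exists, and $P^\dagger$ is then the compatible function of maximum entropy.

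**Definition 2** (Problems). CONSISTENCY asks whether a collection is consistent. In INFERENCE we are given a consistent collection, an assignment $Q$ to some variables, and rationals $p<p'$. We must decide whether $P^\dagger(Q)\le p$ or $P^\dagger(Q)\ge p'$, given that one of these holds.

Let $\mathcal G$ be the union of the undirected graphs of the nets. One might expect $P^\dagger$ to have the independencies represented by $\mathcal G$. A small example shows otherwise.

**Example 3.** Let $X,Y$ be independent fair bits and let $Z=XY$. Three datasets measure $\{X,Z\}$, $\{Y,Z\}$ and $\{X,Y\}$. The third has no edge, so $\mathcal G$ is $X-Z-Y$. In any compatible function, $Z=1$ implies $X=Y=1$, and both events have probability $1/4$. Hence $Z=XY$, and
$$P^\dagger(X=Y=1\mid Z=0)=0\ne\tfrac19=P^\dagger(X=1\mid Z=0)\,P^\dagger(Y=1\mid Z=0).$$

Theorems 3 and 10 of Landes and Williamson (2022) therefore do not hold as stated. The gap is in the passage after their Theorem 34, where the complete graph on each $V_i$ is replaced by the learned graph. A measured independence is itself a constraint, and enforcing it can create interactions. Our results show that no repair of OBN-cDS can be efficient whenever $\mathcal G$ is a tree.

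**Definition 4** (Comb). A *comb* of length $k$ is a collection on a ternary variable $Z$ and four sequences $X,Y,S,T$ of $k$ variables each:

- $DS_1$ measures $X,S,Z$, with arrows $S_1\to\dots\to S_k\to Z$ and $S_t\to X_t$.
- $DS_2$ measures $Y,T,Z$, with arrows $T_1\to\dots\to T_k\to Z$ and $T_t\to Y_t$.
- $DS_3$ measures $X,Y$ and finds all these variables independent and uniform.

Thus $n=4k+1$, and $\mathcal G$ is the following tree.

```
S_1 — S_2 — … — S_k — Z — T_k — … — T_2 — T_1
 |     |         |         |         |     |
X_1   X_2       X_k       Y_k       Y_2   Y_1
```

Given distinguished values $a$ of $X_k$ and $b$ of $Y_k$, write
$$\pi(P):=P(Z=0\mid X_k=a,\ Y_k=b).$$

**Theorem 5** (Simulation). *Let $\mathcal L\subseteq\{0,1\}^*$ be decidable in time $2^{O(|w|)}$. From a word $w$ one can construct in polynomial time three combs $\mathcal D_0,\mathcal D_1,\mathcal D_2$ of length $O(|w|)$, with distinguished values. Their arities are at most a constant $q$ and their parameters lie in a finite set, both depending only on $\mathcal L$. They have the following properties.*

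1. *The distributions of $\mathcal D_0$ are marginals of one forest net on $V$, which is also constructed. If $w\notin\mathcal L$, every compatible $P$ has $\pi(P)=0$. If $w\in\mathcal L$, then $\pi(P)$ takes every value in $[0,1]$ as $P$ ranges over compatible functions, and $\pi(P^\dagger)\ge1/2$.*
2. *$\mathcal D_1$ is consistent. Every compatible $P$ has $\pi(P)=1$ if $w\in\mathcal L$, and $\pi(P)=0$ otherwise.*
3. *$\mathcal D_2$ is consistent if and only if $w\in\mathcal L$.*

The event conditioned on in $\pi$ has probability at least $q^{-2}$.

### 3.2 Overview of the Reduction

Regard the values of $X$ as rows, those of $Y$ as columns, and those of $Z$ as colours. A compatible function colours each cell of this exponentially large table with a mixture of colours. The datasets prescribe the amount of each colour in each row and column.

> **Input:** a word $w$.
>
> 1) Write a computation that decides $w$ as a recurrence.
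> 2) Express the recurrence by linear equations, and add equations that amplify its output.
> 3) Realise the unknowns as points and the equations as lines in three directions.
> 4) Make the points into rows and the lines into columns. Colour each cell according to the side of the line on which the point lies.
> 5) Generate the row and column totals of this colouring by tree-structured nets.
>
> **Output:** the combs $\mathcal D_0,\mathcal D_1,\mathcal D_2$.

The totals will force the colour of every cell whose point is off its line. The remaining cells must solve the linear system. Amplification carries the answer from a single cell to a constant fraction of the table.

### 3.3 The Reduction in Detail

Write $\chi=1$ if $w\in\mathcal L$ and $\chi=0$ otherwise. Square brackets around a statement denote its truth value.

#### 3.3.1 The Linear System

**Step 1.** Fix a Turing machine with one two-way infinite tape. It starts on a blank tape, runs forever, and decides all binary words in order of length. For each word $w'\in\mathcal L$, it permanently marks the cell whose number has binary expansion $1w'$. It marks no other cell. Let $p^*$ be the cell number for $w$. We can compute a bound $\theta=2^{O(|w|)}$, with $\theta>p^*$, on the time by which $w$ has been dealt with.

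Let $C_t(p)\in\Gamma$ be the content of cell $p$ at time $t$, including the machine state if the head is there. There is a fixed rule $f$ with
$$C_{t+1}(p)=f\big(C_t(p-1),C_t(p),C_t(p+1)\big),\qquad f(\square,\square,\square)=\square,$$
where $\square$ is the blank. Also $C_t(p)=\square$ for $|p|>t$.

Put $L=2\theta+3$ and $u^*=\theta L+p^*$. For $0\le u\le u^*$, write $u=tL+p$ with $|p|\le\theta+1$ and set $\omega(u)=C_t(p)$. For all other integers set $\omega(u)=\square$. The cells $\pm(\theta+1)$ are blank through time $\theta$, so
$$\omega(u)=f\big(\omega(u-L-1),\omega(u-L),\omega(u-L+1)\big)\qquad(0<u\le u^*).$$
The symbol $\omega(u^*)$ is marked exactly when $\chi=1$.

Choose $N=2^d>u^*+L+1$ with $d=O(|w|)$. Let $(u_0,\dots,u_4)=(0,1,u^*,u^*+1,N)$, and say that $u$ has *phase* $i$ if $u_{i-1}\le u<u_i$.

A *window* $\tau$ consists of a phase and three symbols $\tau_{-1},\tau_0,\tau_1$. Its output $\operatorname{out}(\tau)$ is $C_0(0)$ in phase 1, $f(\tau_{-1},\tau_0,\tau_1)$ in phases 2 and 3, and $\square$ in phase 4. For $0\le u<N$, the *true window* $\tau(u)$ has the phase of $u$ and the symbols $\tau_j=\omega(u-L+j)$. Its output is $\omega(u)$.

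**Step 2.** Let $\ell(u)$ be the binary length of $u$, with $\ell(0)=0$. We use three *index maps* on $\{0,\dots,N-1\}$. The *multiplicity* $\mu$ of an index is its number of preimages.

| Kind | Index map | Multiplicities |
|---|---|---|
| fine | $u\mapsto u$ | $1$ |
| graded | $u\mapsto N-1+\ell(u)$ | $1$ at $N-1$; $\ 2^{l-1}$ at $N-1+l$ for $1\le l\le d$ |
| coarse | $u\mapsto N+d$ | $N$ |

A *family* $g$ has one of these maps and one unknown $g(v)$ for each index $v$ in its image. At other integers, $g(v)$ means $0$. An unknown of multiplicity $\mu$ is subject to
$$0\le g(v)\le\mu^2.\tag{1}$$

Take fine families $\sigma,R_1,R_2$ and $W_\tau$ for each window $\tau$, graded families $F_1,F_2$, and coarse families $G_1,G_2$. The system $\Sigma_0$ consists of (1) and the following *schemes*, each imposed for all $v\in\mathbb Z$:
$$R_1(v)=\sigma(v-N+1),\tag{2}$$
$$\sum_{\tau\text{ of phase }i}\big(W_\tau(v)-W_\tau(v-1)\big)=\sigma(v-u_{i-1})-\sigma(v-u_i)\qquad(1\le i\le4),\tag{3}$$
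$$\sum_{\tau_j=\gamma}W_\tau(v)=\sum_{\operatorname{out}(\tau)=\gamma}W_\tau(v-L+j)\qquad(\gamma\in\Gamma\setminus\{\square\},\ |j|\le1),\tag{4}$$
$$R_2(v)=\sum_{\substack{\tau\text{ of phase }3\\ \operatorname{out}(\tau)\text{ marked}}}W_\tau(v-N+1+u^*),\tag{5}$$
$$4F_i(v)+4G_i(v)=16F_i(v-1)+R_i(v)\qquad(i=1,2).\tag{6}$$
For $i=1,2$, the system $\Sigma_i$ is $\Sigma_0$ together with the *pinning scheme*
$$G_i(v)=N^2\,[v=N+d].\tag{7}$$

**Proposition 6** (Solutions). *The solutions of $\Sigma_0$ are exactly the multiples $\lambda\mathbf g^*$, $0\le\lambda\le1$, of one non-zero solution $\mathbf g^*$. They satisfy*
$$G_1(N+d)=\lambda N^2,\qquad G_2(N+d)=\lambda\chi N^2.$$
*Hence $\mathbf g^*$ is the only solution of $\Sigma_1$, and $\Sigma_2$ is solvable if and only if $\chi=1$.*

See Appendix A for the proof. The remaining steps are applied to each $\Sigma_i$ separately and produce $\mathcal D_i$.

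#### 3.3.2 Points and Lines

**Step 3.** Replace each scheme by four identical copies, labelled with the four vectors $\pm(1,0),\pm(0,1)$. From now on a scheme $e$ means one copy, and $\psi_e$ is its label.

Move all unknowns to the left and write integer coefficients as repeated terms. The left side of $e$ is then
$$\sum_{o:\,e_o=e}c_o\,g_o(v-s_o).$$
Each *term* $o$ has a scheme $e_o$, a family $g_o$, a sign $c_o=\pm1$ and a shift $0\le s_o\le N$. Of these data, only the shifts depend on $w$.

Among the terms of one family, the vector $2c_o\psi_{e_o}$ takes its four possible values equally often. We can thus order these terms cyclically so that the vectors trace the boundary of a square. Write $o^+$ for the successor of $o$. Place the squares of different families disjointly in $\mathbb Z^2$, and let $\beta_o$ be the starting point of step $o$. Then
$$\beta_{o^+}=\beta_o+2c_o\psi_{e_o}.\tag{8}$$
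The starting points $\beta_o$ are distinct, and so are the midpoints $\beta_o+c_o\psi_{e_o}$.

Choose vectors $\alpha_e\in\mathbb Z^2$ and put
$$\gamma_o=-\alpha_{e_o}-\beta_o-c_o\psi_{e_o}.\tag{9}$$
Take the $\alpha_e$ far enough apart that the $\gamma_o$ are distinct and the vectors $\alpha_e\pm\psi_e$ are distinct. Now apply a linear map $\mathbb Z^2\to\mathbb Z$ that is injective on these finitely many vectors, and keep the same names for the images. The resulting integers do not depend on $w$. They satisfy (8), (9) and the three distinctness conditions on $\beta_o$, $\gamma_o$ and $\alpha_e\pm\psi_e$. The $\psi_e$ of four copies still sum to zero.

We introduce *lines* in directions $0,1,2$, each with a *level* $\varphi$:
$$\begin{aligned}
\varphi(0,o,v)&=4N\gamma_o+v+2s_o,\\
\varphi(1,o,v)&=4N\beta_o+v,\\
\varphi(2,e,\eta,v)&=4N(\alpha_e+\eta\psi_e)-2v\qquad(\eta=\pm1).
\end{aligned}$$
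In directions 0 and 1, $v$ ranges over the indices of $g_o$. In direction 2, it ranges over $0\le v<2N$ for schemes (2)–(5), over $0\le v\le N+d$ for (6), and over $\{N+d\}$ for (7). Outside these ranges the schemes read $0=0$.

Within each direction, the part of the level after the multiple of $4N$ varies by less than $4N$. Distinct lines of one direction therefore have distinct levels.

For each term $o$, sign $\varepsilon=\pm1$ and index $v$ of $g_o$ there is a *point* $(o,\varepsilon,v)$. By definition it lies on three lines:

- $(0,o,v)$;
- $(1,o,v)$ if $\varepsilon=1$, and $(1,o^+,v)$ if $\varepsilon=-1$;
- $(2,e_o,\varepsilon c_o,v+s_o)$.

**Proposition 7** (Line Sums). *The levels of the three lines through a point sum to zero. A real weighting of the points has sum zero on every line of directions 0 and 1 if and only if it has the form $(o,\varepsilon,v)\mapsto\varepsilon g_o(v)$ for some values of the unknowns. Its sum on $(2,e,\eta,v)$ is then $\eta$ times the left side of scheme $e$ at $v$.*

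**Proof:** The first claim follows from (8), (9) and $(v+2s_o)+v-2(v+s_o)=0$.

The line $(0,o,v)$ contains just $(o,1,v)$ and $(o,-1,v)$. The line $(1,o^+,v)$ contains just $(o,-1,v)$ and $(o^+,1,v)$. Zero sums thus say that the weights alternate in sign, and are otherwise equal, around the cycle of each family.

Finally, a term $o$ of $e$ contributes to $(2,e,\eta,v)$ through the point $(o,\eta c_o,v-s_o)$, if that point exists. Its contribution is $\eta c_og_o(v-s_o)$. ■

#### 3.3.3 Colouring the Table

**Step 4.** A *row* is a row type together with a number $0\le u<N$. A *column* is a column type together with a number $0\le u'<N$. Each type carries an index map.

- The row types are the pairs $(o,\varepsilon)$, with the index map of $g_o$.
- The column types $(0,o)$ and $(1,o)$ have the index map of $g_o$.
- There is a column type $(2,e,\eta,\iota)$ for each of the following maps $\iota$: the translations $u'\mapsto u'$ and $u'\mapsto N+u'$ for schemes (2)–(5); the fine, graded and coarse maps for (6); the coarse map for (7).

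The number of types is independent of $w$. Applying the index map places each row at a point and each column on a line.

A point of multiplicity $\mu$ carries $\mu$ rows. Its lines of directions 0 and 1 carry exactly $\mu$ columns each. Its line of direction 2 carries at least $\mu$ columns. For the terms $F_i(v-1)$ in (6), this is because the index $N-1+l$ is shifted to $N+l$, which carries $2^l$ columns. For all other terms it is immediate.

For a row $x$, let $\varphi_j(x)$ be the level of the line of direction $j$ through its point. For a column $y$ of direction $j$, put
$$\Delta(x,y)=\varphi_j(x)-\varphi(y).$$
The cell $(x,y)$ is a *tie* if $\Delta(x,y)=0$, that is, if the point lies on the line. The ties belonging to one point and one line form a *block*. A point has three blocks, each with at least $\mu^2$ cells. Its block in direction 0 has exactly $\mu^2$ cells.

A *colouring* gives each cell a distribution $K(\cdot\mid x,y)$ on $\mathbb Z_3$. Define $K^{\rm row}$ by giving a cell in a column of direction $j$ the single colour
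$$\begin{cases}j&\text{if }\Delta>0,\text{ or if }\Delta=0\text{ and the row has }\varepsilon=-1,\\ j+1&\text{otherwise.}\end{cases}$$
Define $K^{\rm col}$ in the same way, except that ties in columns of a pinning scheme get the other of the colours $j,j+1$. For $\Sigma_0$ the two colourings coincide.

Call $K$ *admissible* if, for every colour, it has the row sums of $K^{\rm row}$ and the column sums of $K^{\rm col}$. For $y$ of direction $j$ write
$$D(x,y)=K(j\mid x,y)-K^{\rm row}(j\mid x,y).$$

**Proposition 8** (Admissible Colourings). *Let $K$ be admissible. Then it uses only colours $j,j+1$ in columns of direction $j$, and $D$ vanishes outside ties. Moreover, there is a solution $\mathbf g$ of the system such that $D$ sums to $\varepsilon g_o(v)$ on each block of each point $(o,\varepsilon,v)$.*

*Conversely, for every solution $\mathbf g$, spreading these totals evenly over the blocks defines an admissible colouring $K_{\mathbf g}$.*

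**Proof:** The conditions on a column $y$ of direction $j$ say that colour $j+2$ is absent and that
$$\sum_xD(x,y)=\rho(y).$$
Here $\rho(y)=\eta N$ if $y$ lies on a pinning line $(2,e,\eta,N+d)$, and $\rho(y)=0$ otherwise.

Let $D_j(x)$ be the sum of $D(x,y)$ over columns of direction $j$. The amount of colour $j$ in row $x$ exceeds that under $K^{\rm row}$ by $D_j(x)-D_{j-1}(x)$. So the row conditions say that $D_0(x),D_1(x),D_2(x)$ have a common value $D(x)$.

For admissible $K$ it follows that
$$\sum_{x,y}D(x,y)\Delta(x,y)=\sum_xD(x)\sum_{j}\varphi_j(x)-\sum_y\rho(y)\varphi(y).$$
The first sum on the right vanishes by Proposition 7. Each pinning line carries $N$ columns, so the second is
$$N^2\sum_{e\text{ pinning}}\ \sum_{\eta=\pm1}\eta\,\varphi(2,e,\eta,N+d)=8N^3\sum_{e\text{ pinning}}\psi_e=0.$$
Every summand on the left is non-positive, since $D\le0$ where $\Delta>0$ and $D\ge0$ where $\Delta<0$. Hence $D=0$ outside ties.

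Weight each point by the sum of $D(x)$ over its rows. This is also the sum of $D$ over each of its three blocks. The total weight on a line is the sum of $\rho$ over its columns, which is $\eta N^2$ on pinning lines and zero elsewhere. By Proposition 7, the weights have the form $\varepsilon g_o(v)$ and satisfy all the schemes. On ties we have $0\le\varepsilon D\le1$. Summing over the block of direction 0 gives (1).

For the converse, (1) and the block sizes ensure that even spreading gives $0\le\varepsilon D\le1$, so $K_{\mathbf g}$ is a colouring. Each row at $(o,\varepsilon,v)$ receives $\varepsilon g_o(v)/\mu$ in every direction. Each column receives an equal share of the weight on its line, and this share is $\rho(y)$. So $K_{\mathbf g}$ is admissible. ■

#### 3.3.4 The Dataset Distributions

**Step 5.** The two colourings can be evaluated with bounded memory.

**Proposition 9** (Finite Memory). *There are constants $m,\kappa$, depending only on $\mathcal L$, with the following property. For every $r$ dividing $d$, an automaton with $m$ states reads the base-$2^r$ digits of $u$ and $u'$ in parallel, least significant first, and its final state and the two types determine the sign of $\Delta$. Its transitions may depend on the position. For fixed $r$ it can be constructed in polynomial time.*

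*At each position, and for each value of either digit, all but at most $\kappa$ values of the other digit make the next state independent of the current state.*

The proof is in Appendix B. The last assertion is needed only in Section 5.

Take $r=1$ and $k=d+1$. Let $X_1,\dots,X_d$ be the bits of a uniformly random row, and let $X_k$ be its type. Let $Y$ describe an independent uniform column in the same way. Define both $S_t$ and $T_t$ to be the triple
$$(\text{state of the automaton after }t-1\text{ positions},\ X_t,\ Y_t).$$
These triples form a Markov chain, and the last one determines the colour of the cell under both $K^{\rm row}$ and $K^{\rm col}$.

Let $P_1^*$ be the law of $(X,S,Z)$ when $Z$ is the colour under $K^{\rm row}$. Let $P_2^*$ be the law of $(Y,T,Z)$ when $Z$ is the colour under $K^{\rm col}$. With $P_3^*$ uniform, this is a comb of bounded arity with parameters in a fixed finite set. No dataset measures $S$ together with $Y$, so a compatible function need not equate the third component of $S_t$ with $Y_t$.

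Finally, fix a term $o$ of the family $G_2$. The distinguished values are the types $a=(o,1)$ and $b=(0,o)$.

### 3.4 Correctness of the Reduction

**Proof of Theorem 5:** If $P$ is compatible, then $(X,Y)$ is uniform and $K(z\mid x,y)=P(z\mid x,y)$ is admissible. Conversely, an admissible $K$ yields the compatible function
$$P(x,y,z,s,t)=P_3^*(x,y)\,K(z\mid x,y)\,P_1^*(s\mid x,z)\,P_2^*(t\mid y,z).\tag{10}$$

The $N^2$ cells with types $a,b$ form exactly one block, on which $K^{\rm row}$ has colour 1. By Propositions 6 and 8,
$$\pi(P)=G_2(N+d)/N^2=\lambda\chi,\tag{11}$$
where $\lambda\mathbf g^*$ is the solution belonging to $K$. Since every solution belongs to some admissible $K$, this proves parts 2 and 3 and the claims in part 1 about the range of $\pi$.

For $\mathcal D_0$ we have $K^{\rm row}=K^{\rm col}$. All three distributions are then marginals of the single experiment in Step 5. This is a forest net: the chain $S_1\to\dots\to S_k\to Z$, with $X_t,Y_t,T_t$ as children of $S_t$.

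It remains to locate $P^\dagger$ for $\mathcal D_0$. Every compatible function satisfies
$$H(P)\le H(X,Y)+H(Z\mid X,Y)+H(S\mid X,Z)+H(T\mid Y,Z),$$
with equality for (10). The datasets fix all terms on the right except the second. So $P^\dagger$ has the form (10), and its colouring maximises
$$\sum_{\text{ties}}H_2(|D(x,y)|),$$
where $H_2$ is the binary entropy function.

By concavity, for a given solution $\lambda\mathbf g^*$ this sum is largest under even spreading. It then equals $\sum H_2(\lambda|D^*(x,y)|)$, where $D^*$ belongs to $K_{\mathbf g^*}$. The numbers $|D^*(x,y)|$ lie in $[0,1]$ and are not all zero. The sum is therefore strictly increasing for $0\le\lambda\le1/2$. Its maximiser has $\lambda\ge1/2$, and (11) completes the proof. ■

## 4. Computational Considerations

We first record what brute force achieves.

**Proposition 10** (Upper Bound). *CONSISTENCY is solvable in time polynomial in $\#V$ and the input size. INFERENCE is solvable in time polynomial in these and $1/(p'-p)$. Both are in EXP.*

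**Proof:** The compatible functions form a rational polytope with $\#V$ coordinates, so consistency is a linear programme.

On $[0,1]$, the function $-x\log x$ is within $\delta$ of the minimum of $O(1/\delta)$ rational affine functions: take rounded tangents on a grid. A linear programme therefore finds a compatible $P$ with $H(P)\ge H(P^\dagger)-2\delta\,\#V$. Optimality of $P^\dagger$ and Pinsker's inequality give $\frac12\|P-P^\dagger\|_1^2\le H(P^\dagger)-H(P)$. Take $\delta=(p'-p)^2/(36\,\#V)$. ■

**Corollary 11** (Optimality of Brute Force). *CONSISTENCY and INFERENCE are EXP-complete for combs of bounded arity. For INFERENCE this holds with a three-variable query and a constant gap $p'-p$, even when a compatible forest net is part of the input. There is a constant $c>0$ such that neither problem has a deterministic algorithm running in time $O((\#V)^c)$ on these instances.*

**Proof:** By padding, some EXP-complete language is decidable in time $2^{O(|w|)}$. Apply Theorem 5 to it. Use $\mathcal D_2$ for CONSISTENCY. For INFERENCE use $\mathcal D_0$, the query $Q=(X_k=a,Y_k=b,Z=0)$, and thresholds $0$ and $1/(2q^2)$.

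The time hierarchy theorem (Hartmanis and Stearns, 1965) gives a language decidable in time $O(2^{3|w|})$ but not $O(2^{|w|})$. Its combs have $\#V\le2^{C|w|}$ for some constant $C$. Take $c=1/(2C)$. ■

Giving up maximum entropy does not help, and neither do auxiliary variables.

**Corollary 12** (Other Methods of Integration). *There are constants $q$ and $\delta>0$ for which the following holds. Consider the task of producing, from a consistent comb of arity at most $q$, a Bayesian net whose marginal on $V$ is within total variation distance $\delta$ of some compatible function. No deterministic polynomial-time algorithm does this with nets of bounded treewidth. Unless $\mathrm{EXP}=\mathrm{BPP}$, no randomised polynomial-time algorithm does it with any nets.*

**Proof:** For $\mathcal D_1$, the probability of the query $Q$ above is $0$ if $\chi=0$ and at least $q^{-2}$ if $\chi=1$. Put $\delta=q^{-2}/4$. With bounded treewidth, exact inference in the output net would give $\mathrm{EXP}=\mathrm P$, which is false. In general, sampling from the net would give $\mathrm{EXP}=\mathrm{BPP}$. ■

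**Remark 13.** Three values for $Z$ are needed for the consistency result, unless $\mathrm{EXP}=\mathrm{PSPACE}$. With binary $Z$, one asks for a matrix with entries in $[0,1]$, row sums $r_x$ and column sums $c_y$. By Gale (1957), it exists exactly when the totals agree and, for each $j$, the $j$ largest $r_x$ sum to at most $\sum_y\min(c_y,j)$. Each $r_x$ and $c_y$ is computable in polynomial time, so these conditions can be checked in polynomial space.

## 5. Strictly Positive Datasets

The nets of Step 5 contain deterministic relationships, which methods of structure learning often exclude. They are inessential.

**Theorem 14** (Positive Parameters). *Theorem 5 holds with all parameters of the combs in a fixed finite set of strictly positive rationals, with one change: in part 1, the generating forest net is replaced by a compatible function that can be sampled in expected polynomial time.*

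See Appendix C for the proof. On these instances we can also bound the size of an OBN, however much time is spent finding it.

**Theorem 15** (Size of an OBN). *For the combs $\mathcal D_0$ and $\mathcal D_1$ of Theorem 14, every Bayesian net on $V$ that represents $P^\dagger$ has a variable with at least $(n-5)/4$ parents.*

**Proof:** By (10) and positivity, a state has positive probability exactly when $K(z\mid x,y)>0$, where $K$ is the colouring of $P^\dagger$.

Fix a term $o$ of a fine family, and take row type $(o,1)$ and column type $(0,o)$. Then $\Delta=u-u'$. So $Z=0$ is certain if $u>u'$, and $Z=1$ is certain if $u<u'$.

Take any state with these types and $u=0$, $u'=1$, $Z=0$. It has probability zero, so some factor of the net vanishes there. Let $U$ consist of the variable of that factor and its parents. Every state that agrees with ours on $U$ has probability zero.

Changing $Z$ to 1 gives positive probability, so $Z\in U$. For any $t<k$, setting the digits $X_t=1$ and $Y_t=0$ makes $u>u'$ and also gives positive probability. So $U$ contains $X_t$ or $Y_t$. Hence $|U|\ge k$, and there are at least $k-1=(n-5)/4$ parents. ■

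**Remark 16.** These dataset distributions are easy to learn. Every value of every parent has probability bounded below, and the possible parameter values are a constant distance apart. Given the graphs, Hoeffding's inequality and a union bound show that rounding the frequencies in $O(\log n)$ observations per dataset recovers all parameters with probability $0.99$. Conversely, the nets are easy to sample. So estimating $\pi(P^\dagger)$ to within $1/5$ in polynomial time from observations would give $\mathrm{EXP}=\mathrm{BPP}$.

## 6. Acyclic and Cyclic Collections of Datasets

Landes and Williamson (2022) integrate pairs of datasets, and centred collections, without optimisation. We now identify the full range of patterns for which integration is efficient.

**Definition 17** (Patterns). A *pattern* is a list $U_1,\dots,U_h$ of subsets of a finite set $U$. A collection has this pattern if $V$ splits into possibly empty *groups* $B_u$, $u\in U$, and *appendices* $A^1,\dots,A^h$, such that $V_i=A^i\cup\bigcup_{u\in U_i}B_u$. The pattern is *acyclic* if it can be ordered so that, for each $i>1$, the set $U_i\cap\bigcup_{j<i}U_j$ lies in one earlier $U_j$. Otherwise it is *cyclic*.

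Pairs and centred collections are acyclic. We use the following characterisation (Beeri et al., 1983, Theorem 3.4; Atserias and Kolaitis, 2021, Lemma 3 of the arXiv version). A pattern is cyclic exactly when there is a set $U'\subseteq U$, of size $l\ge3$, such that the maximal sets among the $U_i\cap U'$ are either the edges of an $l$-cycle or all the $(l-1)$-element subsets of $U'$.

**Theorem 18** (Dichotomy). *Fix a pattern and consider collections that have it.*

1. *If the pattern is acyclic, CONSISTENCY is solvable in randomised polynomial time, and $P^\dagger$ can be sampled in expected polynomial time. Hence any $P^\dagger(Q)$ can be estimated to within $\delta$, with high probability, in time polynomial in the input size and $1/\delta$.*
2. *If the pattern is cyclic, CONSISTENCY and INFERENCE are EXP-complete, even with bounded arity and a constant gap.*

Part 1 is an algorithmic reading of the classical product formula. Part 2 is new.

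**Proof:** *Acyclic patterns.* In a suitable order, $C_i=V_i\cap\bigcup_{j<i}V_j$ lies in some $V_{j(i)}$ with $j(i)<i$. Consistency requires $P_i^*$ and $P^*_{j(i)}$ to agree on $C_i$. If they do for all $i$, then
$$\prod_iP_i^*(V_i\setminus C_i\mid C_i)$$
is compatible, by induction on $i$. It attains the bound $H(P)\le\sum_iH(V_i\setminus C_i\mid C_i)$, whose right side is fixed by the data. So it is $P^\dagger$. Each factor can be sampled by message passing in a forest.

To test agreement on $C_i$, introduce an indeterminate for each value of each variable in $C_i$. Under each of the two distributions, form the expected product of the indeterminates for the values taken. The marginals agree exactly when these two polynomials are equal. They have degree at most $n$ and can be evaluated by message passing. Evaluation at a random point therefore tests equality (Schwartz, 1980).

*Cyclic patterns.* Membership in EXP is Proposition 10. For hardness, start from a comb, choose $U'$ as above, and leave the groups outside $U'$ empty. The $l$ groups in $U'$ will be $X$, $Y$ and single ternary variables $Z_1,\dots,Z_{l-2}$. We first define one dataset for each maximal set.

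For a cycle, arrange the groups in the order just listed. Use $P_3^*$ on $X,Y$. Use $P_2^*$ on $Y,Z_1$ and $P_1^*$ on $Z_{l-2},X$, with appendices $T$ and $S$. On $Z_j,Z_{j+1}$, let the two variables be equal and distributed as $P_1^*(Z)$. Compatible functions correspond bijectively to those of the comb, with the same entropy.

For the $(l-1)$-element subsets with $l\ge4$, split $Z$ into shares $Z_1,\dots,Z_{l-2}$, uniformly at random subject to $\sum_jZ_j=Z$ modulo 3. The dataset omitting $Y$ is $P_1^*$ with $Z$ split in this way. It is a forest net: replace $Z$ by an appendix variable holding the tuple of shares, and make the shares its children. Treat the dataset omitting $X$ likewise. Each dataset omitting a share is uniform.

Splitting $Z$ in a function compatible with the comb gives a function compatible with the new collection, since any $l-3$ shares are uniform and independent of $X,Y$. Conversely, summing the shares of a new compatible function gives one for the comb. The new entropy exceeds the old by at most $(l-3)\log3$, with equality for uniform splitting. So the new $P^\dagger$ is the uniform splitting of the old one. Replacing $Z=0$ in the query by $Z_1=\dots=Z_{l-2}=0$ multiplies its probability by the constant $3^{3-l}$.

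For each remaining dataset $DS_i$, the set $U_i\cap U'$ lies in the maximal set of some $DS_j$ already defined. Copy the net of $DS_j$, replacing every variable outside the groups of $U_i\cap U'$ by a fresh appendix variable. This adds no constraint on the old variables. As in (10), it adds only a constant to the entropy attainable from each old compatible function. Consistency and the query probability are unchanged, and Corollary 11 applies. ■

## 7. Concluding Remarks

For tree-structured datasets with a fixed pattern of overlap, the worst-case cost of integration is determined by whether the pattern is acyclic. With three cyclically overlapping datasets, no algorithm improves on brute force by more than a polynomial, even when the union of the learned graphs is a tree.

The two assumptions stated in the introduction matter. First, the constraints are the fitted distributions. If one instead imposes the raw empirical distributions of a fixed number of datasets, compatible functions are supported on polynomially many combinations of observed rows, and the method of Proposition 10 runs in polynomial time. Raw distributions from independent samples, however, rarely agree on many shared variables. Second, agreement is exact. The cells that carry the computation occupy an $O(1/N)$ fraction of the table, so our proof gives no lower bound when the marginals may be missed by a constant amount.

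Three questions remain: (i) how small the arities can be made, since our constant $q$ is large; (ii) which relaxations of exact agreement are both tractable and defensible on objective Bayesian grounds; and (iii) what happens when the joint distribution that generates the data is itself uniformly positive.

## Appendix A. Proof of Proposition 6

Take a solution and put $\lambda=\sigma(0)\in[0,1]$. In (2), the left side vanishes for $v\ge N$ and the right side vanishes for $v<N-1$. Hence
$$\sigma(v)=\lambda[v=0],\qquad R_1(v)=\lambda[v=N-1].$$
Summing (3) over all indices up to $v$ gives
$$\sum_{\tau\text{ of phase }i}W_\tau(v)=\lambda\,[u_{i-1}\le v<u_i].$$
So for $0\le v<N$, the numbers $W_\tau(v)$ are non-negative, sum to $\lambda$, and vanish on windows of the wrong phase.

We show by induction on $v$ that $W_\tau(v)=\lambda[\tau=\tau(v)]$. The index $v-L+j$ is less than $v$. By the induction hypothesis, the right side of (4) is
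$$\lambda\,[\omega(v-L+j)=\gamma].$$
This also holds when the index is negative, since $\omega$ is blank there and $\gamma\ne\square$. Thus (4) fixes the mass on each non-blank value of $\tau_j$, and the total $\lambda$ fixes the mass on the blank. All the mass has $\tau_j=\omega(v-L+j)$. This holds for each $j$, which proves the claim.

Only $u^*$ has phase 3, so (5) gives $R_2(v)=\lambda\chi[v=N-1]$.

At $v=N-1$, scheme (6) gives $F_i(N-1)=R_i(N-1)/4$. At the following indices it gives
$$F_i(N-1+l)=4^{l-1}R_i(N-1)\quad(1\le l\le d),\qquad G_i(N+d)=4^dR_i(N-1).$$
Every unknown is therefore $\lambda$ times a fixed number, and $G_1,G_2$ have the stated values.

Conversely, these formulas satisfy (1) for every $\lambda\in[0,1]$, because $4^{l-1}=(2^{l-1})^2$ and $4^d=N^2$. They satisfy (2), (3), (5) and (6) at all integers, and (4) for $0\le v<N$. For $v<0$, both sides of (4) vanish. For $v\ge N$, the left side vanishes and $v-L+j>u^*$. That index is either out of range or in phase 4, where the output is blank. So the right side vanishes too. ■

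## Appendix B. Proof of Proposition 9

We first show that the types and the following information determine the sign of $\Delta$:

- (a) whether $u-u'+s\ge0$, for each $s$ in a list of integers of fixed length;
- (b) the difference $\ell(u)-\ell(u')$, clipped to the interval $[-2,2]$;
- (c) whether $\ell(u)=d$.

If the coefficients of $4N$ in the two levels differ, they decide the sign, and they depend only on the types. Otherwise let $\iota,\iota'$ be the index maps of the row and column. In directions 0 and 1, $\Delta=\iota(u)-\iota'(u')$ and $\iota=\iota'$. In direction 2, $\Delta=-2(\iota(u)+s_o-\iota'(u'))$.

If both maps are translations, two tests of form (a) suffice. If both are graded, the shift is 0 or 1 and (b) suffices. If both are coarse, the sign is constant.

Mixed cases arise only in scheme (6). There we compare one of
$$u,\qquad N-1+\ell(u),\qquad N+\ell(u),\qquad N+d$$
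with one of $u'$, $N-1+\ell(u')$ and $N+d$. Fine values are at most $N-1$, graded values lie between $N-1$ and $N+d$, and the coarse value is $N+d$. So only equality has to be detected. A fine value equals a graded value only when the latter is unshifted and the fine and graded arguments are $N-1$ and $0$. This is the condition $u-u'=N-1$ or $u'-u=N-1$, as the case may be, and is covered by (a). A graded value equals the coarse value only when it is $N+\ell(u)$ and $\ell(u)=d$, which is (c).

Now let $B=2^r$, and write $x_t,y_t$ for the base-$B$ digits of $u,u'$.

For a test (a), write $s=s_\infty N+s'$ with $0\le s'<N$, and let $s'_t$ be the digits of $s'$. Keep a carry $c\in\{-1,0,1\}$, initially zero, with update
$$c\ \longmapsto\ \lfloor(c+x_t-y_t+s'_t)/B\rfloor.$$
The test succeeds exactly when the final carry is at least $-s_\infty$. The update is independent of $c$ unless $x_t-y_t+s'_t$ is $0$ or $-1$ modulo $B$. With either digit fixed, this excludes at most two values of the other.

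For (b) and (c), keep the clipped difference for the digits read so far, initially zero. For each number also keep a flag, initially set, recording whether its length so far equals the number of bits read. Each new flag is the top bit of the new digit, and the final flag for $u$ answers (c). Update the difference as follows.

- If both digits are zero, leave it unchanged.
- If both are non-zero, replace it by the clipped value of $\ell(x_t)-\ell(y_t)$.
- If $x_t\ne0=y_t$, replace it by 1 when $x_t=1$ and the old flag of $u'$ is set, and by 2 otherwise.
- The remaining case is symmetric, with values $-1$ and $-2$.

If either digit is at least 2, this update is independent of the old state.

With $\nu$ tests of form (a), the product automaton has $m=20\cdot3^\nu$ states, and we may take $\kappa=2\nu+2$. Neither depends on $r$ or $w$. At unreachable final states, assign the signs arbitrarily. ■

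## Appendix C. Proof of Theorem 14

We first enlarge the table so that every row and column contains a constant fraction of each colour. We then add noise to the nets and compensate for it exactly.

**Padding.** Add three row types and three column types, labelled by the three colours. Extend $K^{\rm row}$ and $K^{\rm col}$ in the same way. A cell with exactly one label $z$ gets colour $z$. A cell with labels $z,z'$ gets their equal mixture.

For a colouring $K$, consider
$$\sum_{x,y,z}K(z\mid x,y)\big([x\text{ has label }z]+[y\text{ has label }z]\big).$$
This depends only on the sums in labelled rows and columns, where $K^{\rm row}=K^{\rm col}$. So every admissible $K$ gives the same value as $K^{\rm row}$. But $K^{\rm row}$ maximises the contribution of every cell, and at cells with exactly one label the maximiser is unique. Hence $K=K^{\rm row}$ on those cells.

An admissible colouring of the padded table is therefore an admissible colouring of the old table, together with an independent choice on the doubly labelled cells. The latter choice is always available, since $K^{\rm row}$ provides one. Entropy is additive over cells, so the conclusions about $\pi$ and consistency are unchanged.

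Those conclusions, and the form (10) of $P^\dagger$, use only the marginals $P_1^*(X,Z)$ and $P_2^*(Y,Z)$. It remains to realise these marginals by positive nets. We treat $DS_1$; the argument for $DS_2$ is symmetric.

**A matrix formula.** Fix $B=2^r\ge2\kappa m$, choose $d$ divisible by $r$, and put $k=d/r+1$. Now $X_1,\dots,X_{k-1}$ are base-$B$ digits and $X_k$ is the type.

For $t<k$, let $A_t(x)$ be the $m\times m$ transition matrix of the automaton when the row digit is $x$ and the column digit is uniform. Let $A_k(x)$ be the $m\times3$ matrix giving the colour distribution under $K^{\rm row}$ from each final state, for row type $x$ and a uniform column type. If $\mathbf e$ is the indicator vector of the initial state, the required conditional distribution is
$$P_1^*(Z=\cdot\mid x_1,\dots,x_k)=\mathbf e\,A_1(x_1)\cdots A_k(x_k).\tag{12}$$

By Proposition 9, for $t<k$ any two rows of $A_t(x)$ differ by at most $\kappa/B\le1/(2m)$ in each entry. Because of the padding, all entries of $A_k(x)$ are at least $2\delta$, for a rational constant $\delta>0$.

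**Noise on the states.** We use a change of basis, in the spirit of the conversion of weighted automata into stochastic ones (Turakainen, 1969). Let $J$ be the $m\times m$ matrix with all entries $1/m$, and put
$$\Lambda=(1-\delta)I+\delta J,\qquad\text{so that}\qquad\Lambda^{-1}=\frac{I-\delta J}{1-\delta}.$$
Since $A_tJ=J$ for $t<k$, we have
$$A_t':=\Lambda^{-1}A_t\Lambda=(1-\delta)A_t+\delta(A_t-JA_t+J),$$
whose entries are at least $\delta/(2m)$. The entries of $A_k':=\Lambda^{-1}A_k$ are at least $\delta$. All these matrices have row sums one. With the positive initial distribution $\mathbf e'=\mathbf e\Lambda$, the product (12) is unchanged.

**Noise on the measurements.** Put $\zeta=\delta/(4m)$. For $t\le k$, let $\bar A_t$ be the average of $A'_t(x)$ over $x$, and set
$$A_t''(x)=\frac{A_t'(x)-\zeta\bar A_t}{1-\zeta}.$$
These matrices are stochastic and strictly positive, and their average is again $\bar A_t$.

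Let $S_t$ consist of an automaton state and a fresh uniform element $\xi_t$ of the range of $X_t$. Draw the first state from $\mathbf e'$. Draw the next state, or $Z$ when $t=k$, from the current state's row of $A_t''(\xi_t)$. Let $X_t$ equal $\xi_t$ with probability $1-\zeta$, and otherwise draw it uniformly.

This net has the graph required by Definition 4. Its parameters are strictly positive. They lie in a fixed finite set, because the entries of the $A_t$ have bounded denominators.

The $X_t$ are independent and uniform. Given $X=x$, the $\xi_t$ are independent, and the conditional mean of $A_t''(\xi_t)$ is
$$(1-\zeta)A_t''(x_t)+\zeta\bar A_t=A_t'(x_t).$$
So the conditional distribution of $Z$ is (12), as required.

Finally, for $\mathcal D_0$ the function (10) with $K=K^{\rm row}$ is compatible. To sample it, draw a uniform cell and its colour, and then draw $S$ and $T$ by message passing in their trees. ■
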